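\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\Sell}{\mathcal{S}}
\newcommand{\Tan}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\osc}{osc}

\title{\bfseries Selling Exactly at Resistance in a L\'evy Field of Support
and Resistance Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study perpetual liquidation when the skew points of a geometric multi-skew
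Brownian motion are the jumps of a L\'evy process indexed by the log-price.
Upward jumps are resistance levels and downward jumps are supports. We assume
that supports are present and that the discount rate exceeds the critical rate
below which the value is infinite. Then almost surely every continuation band
ends at resistance levels on both sides if and only if the L\'evy process,
corrected by an explicit drift, does not creep upwards. For unbounded
variation this is an integral test that involves neither the drift and
volatility of the price nor the discount rate. A band with an edge that is not
a level determines the discount rate. If there is no creeping and the levels
are dense then, outside one borderline case of bounded variation, smooth fit
fails at every edge, and each band is unchanged by small changes in the
discount rate and in the levels.
\end{abstract}

\section{Introduction}
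\label{sec:intro}

Maeda \cite{Maeda} represents support and resistance levels by skew points of
the price and asks when the holder of one unit should sell. With one level of
each kind, the holder sells exactly at the resistance if it is close enough to
the support and strong enough. Otherwise the selling prices are fixed by
smooth fit. The revised version of that paper proves the same alternative for
any finite set of levels: each edge of a continuation band is either a
resistance level or a point of smooth fit. For the buyer there is no such
alternative, since purchases take place only at supports \cite{MaedaBuy}.

A chart shows levels at every magnification, a few strong ones and many weak
ones. We ask for which populations of levels the rule ``sell at resistance''
is \emph{always} right. Two effects compete. A weak resistance is unlikely to
stop the holder, who has weak supports nearby to wait for. But weak
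resistances are numerous, and together they may leave no room for smooth fit.

We take the levels to be the jumps of a L\'evy process $Z$ and settle the
competition for every such process with supports, at every discount rate $r$
above the critical one. Let $\mu$ and $\sigma$ be the drift and volatility of
the price. Almost surely every edge of every band is a resistance level if and
only if
\[
Y_x=Z_x+\frac{2(r-\mu)}{\sigma^2}\,x
\]
does not creep upwards, that is, if and only if $Y$ almost surely jumps over
any given positive height when it first passes it. Creeping was characterised
by Millar \cite{Millar} and Vigon \cite{Vigon}, so the criterion is explicit.
Suppose for instance that $Z$ has no Gaussian part and that the weak supports
are as numerous as the jumps of a stable process of index $\alpha\in(1,2)$. If
a fraction $1/\log(1/y)$ of the levels of small strength $y$ are resistances,
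they capture every sale. A fraction $1/\log^2(1/y)$ is not enough.

Smooth fit is known to fail at individual singular points of a diffusion.
Peskir \cite{Peskir} gave an example, and a single skew point is treated by
Alvarez and Salminen \cite{AS} and by Zervos et al.\ \cite{Zervos}. Alili and
Kyprianou \cite{AK} relate smooth fit to a path property of a L\'evy process,
but there the L\'evy process is the log-price itself. Here the price is a
diffusion in a random potential, in the sense of Brox \cite{Brox} and Carmona
\cite{Carmona}.

The closest mathematical work concerns the convex minorant of an integrated
L\'evy process, which arises in Burgers turbulence and is a linear counterpart
of our problem. Sinai \cite{Sinai} found the dimension of the contact set in
the Brownian case, and we borrow his splitting of contact into two independent
one-sided events. Bertoin \cite{Bertoin98} identified the law of the contact
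set when there are no upward jumps, which for us would mean no resistance.
Simon \cite{Simon} showed that upward jumps can lower its dimension, and
Lachi\`eze-Rey \cite{LR} studied its Lebesgue measure. These results do not
say whether the edges of the gaps in the contact set, which form a countable
set, fall on upward jumps.

\subsection{Why a L\'evy field}

The pay-off is linear, so the problem has no preferred unit of price. It is
natural to ask that the law of the levels have none either, and that disjoint
price ranges carry independent levels. The permeabilities of successive levels
multiply \cite{Maeda}, so their logarithms add up to a process with stationary
independent increments in the log-price. Isolated levels give a compound
Poisson process. General L\'evy processes are the limits obtained as more and
more weak levels are added.

\subsection{Outline}

Section~\ref{sec:model} defines the model and states the test for creeping.
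Section~\ref{sec:prelim} describes contact with the pay-off by two thresholds
and proves a packing inequality for them (Lemma~\ref{lem:box}).
Section~\ref{sec:tangents} shows that creeping decides whether the harmonic
majorants with smooth fit form a set of positive length, and estimates the
chance that a weak resistance is a selling point (Theorem~\ref{thm:weak}).
Section~\ref{sec:fb} passes from these majorants to the edges of bands by
sliding one level, and proves the criterion (Theorem~\ref{thm:main}).
Section~\ref{sec:ident} treats identification and Section~\ref{sec:disc}
concludes. Two estimates on L\'evy processes are proved in
Appendix~\ref{app:proofs}.

\section{The model}
\label{sec:model}

\subsection{A L\'evy field of levels}

Let $Z=(Z_x)_{x\in\R}$ be a two-sided L\'evy process with right-continuous
paths, $Z_0=0$, L\'evy measure $\Pi$ and Gaussian variance
$\varsigma^2\ge0$. We call $Z$ the \emph{field} and write $\PP$, $\EE$ for its
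law and expectation. A \emph{level} is a point $z$ with
$\Delta Z_z:=Z_z-Z_{z-}\ne0$. It is a \emph{resistance} if $\Delta Z_z>0$ and
a \emph{support} if $\Delta Z_z<0$, and its \emph{strength} is
$|\Delta Z_z|$.

Fix $\mu\in\R$ and $\sigma>0$, and put
\[
w(x)=\exp(\kappa x-Z_x),\qquad \kappa=2\mu/\sigma^2-1 .
\]
Given $Z$, the log-price $X$ is the regular diffusion on $\R$ with scale
density $1/w$ and speed density $2w/\sigma^2$. Only the increments of $Z$
matter. When $Z$ is a step function, $e^X$ is the geometric multi-skew
Brownian motion of \cite{Maeda}, with skew $\beta_z=-\tanh(\Delta Z_z/2)$ and
permeability $e^{-\Delta Z_z}$ at the price $e^z$.

We use Mecke's formula \cite[Theorem~4.1]{LP} in the following form. If
$H\ge0$ depends on a path only through its increments, then
\begin{equation}
\EE\sum_{z\text{ level}}H\bigl(z,\Delta Z_z,Z-\Delta Z_z\one_{[z,\infty)}\bigr)
=\iint\EE H(z,y,Z)\,dz\,\Pi(dy).
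\label{eq:mecke}
\end{equation}
All $\sigma$-fields are completed. The events below that assert the existence
of finitely many real parameters are analytic, and hence measurable.

\subsection{The stopping problem}

The holder knows $Z$ and discounts at a rate $r>0$. With $g(x)=e^x$, the value
is
\[
v(x)=\sup_\tau\E_x\bigl[e^{-r\tau}g(X_\tau);\ \tau<\infty\bigr].
\]
The \emph{selling set} is $\Sell=\{v=g\}$. The components of its complement
are the \emph{bands}, and their endpoints are the \emph{edges}.

Put $\lambda=2r/\sigma^2$. A function $U$ on $\R$ is \emph{harmonic}, with
\emph{flux} $j_U$, if both are locally absolutely continuous and
\begin{equation}
U'=j_U/w,\qquad j_U'=\lambda wU .
\label{eq:harm}
\end{equation}
Continuity of the flux is the transmission condition at a level. The harmonic
functions form a two-dimensional space, on which we fix a norm. A basis is the
fundamental pair $\psi,\varphi$, positive and respectively increasing and
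decreasing. If $T_y$ is the hitting time of $y$, then $\E_xe^{-rT_y}$ equals
$\psi(x)/\psi(y)$ for $x\le y$ and $\varphi(x)/\varphi(y)$ for $x\ge y$.

The unit increments of $\log\psi$ are positive, stationary and ergodic. So,
almost surely,
\[
\lim_{x\to\pm\infty}x^{-1}\log\psi(x)=\gamma(r)
:=\EE\bigl[-\log\E_0e^{-rT_1}\bigr]\in(0,\infty],
\]
and likewise $x^{-1}\log\varphi(x)$ has a limit in $[-\infty,0)$. In
particular $X$ does not explode. The function $\gamma$ increases to $\infty$,
strictly where it is finite, so $r_c:=\inf\{r>0:\gamma(r)>1\}$ is finite. If
$r<r_c$, selling at $T_y$ with $y\to\infty$ shows that $v\equiv\infty$.

\begin{assumption}
\label{ass:main}
$r>r_c$ and $\Pi((-\infty,0))>0$.
\end{assumption}

This assumption holds throughout. Its second half is used only for
Theorem~\ref{thm:main}(ii) and its consequences. Its first half gives
\begin{equation}
\psi/g\to\infty,\ \ \varphi\to0\quad\text{at }+\infty;\qquad
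\psi/g\to0,\ \ \varphi\to\infty\quad\text{at }-\infty .
\label{eq:ends}
\end{equation}
A \emph{majorant} is a harmonic function $U\ge g$. By \eqref{eq:ends} both of
its coefficients in the basis $\psi,\varphi$ are positive. The next lemma is
the method of \cite{DK} and \cite{CI}.

\begin{lemma}[Majorants]
\label{lem:major}
Almost surely, $v$ is the pointwise minimum of the majorants, every band is
bounded, and the hitting time of $\Sell$ is optimal. On each band, $v$
coincides with a majorant that touches $g$ at both edges.
\end{lemma}

\begin{proof}
By \eqref{eq:ends} the ratio $g/(\psi+\varphi)$ attains its maximum, so some
majorant touches $g$. Let $\bar v$ be the infimum of the majorants. In the
coordinate $\psi/\varphi$, the function $\bar v/\varphi$ is the least concave
function above $g/\varphi$. Hence the infimum is attained at each point, and
$\bar v$ equals a single majorant on each component of $\{\bar v>g\}$. The set
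$\{\bar v=g\}$ is non-empty and stationary, so it is unbounded in both
directions.

For a majorant $U$, the process $e^{-rt}U(X_t)$ is a positive local
martingale, so $v\le U$. If $U$ touches $g$ at $a<b$, then the exit time of
$(a,b)$ earns exactly $U$ from any point of $[a,b]$. Hence $v=\bar v$, and the
hitting time of $\Sell$ attains it.
\end{proof}

The last argument also gives a converse, valid for any c\`adl\`ag field: if a
majorant touches $g$ at $a<b$ and nowhere in between, then $(a,b)$ is a band.

\subsection{Creeping}

Recall that $Y_x=Z_x+2(r-\mu)x/\sigma^2$. If $Y$ has bounded variation, let
$\delta$ be its drift, so that $Y_x-\delta x$ is a sum of jumps. In that case
\begin{equation}
\sum_{0<z\le t}|\Delta Z_z|=o(t),\qquad Y_t/t\to\delta
\qquad\text{almost surely as }t\downarrow0;
\label{eq:bv}
\end{equation}
see \cite[Proposition~III.8]{Bertoin96}. If $Y$ has unbounded variation, put
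\[
K^\pm(u)=\int_{0<\pm y\le1}\min\Bigl(\frac{y^2}{u},|y|\Bigr)\Pi(dy),
\qquad K(u)=\frac{\varsigma^2}{u}+K^+(u)+K^-(u).
\]
Then $K$ is non-increasing and $uK(u)$ is non-decreasing, and the same is true
of $K^\pm$. Moreover $K(0+)=\infty$. Define
\begin{equation}
\mathcal I=\int_{(0,1]}\frac{y\,\Pi(dy)}{K(y)} .
\label{eq:test}
\end{equation}

The process $Y$ \emph{creeps upwards} if, for some $h>0$, it equals $h$ with
positive probability at its first passage above $h$. The theorem of Millar and
Vigon \cite{Millar,Vigon}, also stated in \cite[Theorem~7.11]{Kyp}, says that
this happens in exactly three cases: the variation is bounded and $\delta>0$;
or $\varsigma>0$; or the variation is unbounded, $\varsigma=0$ and
\begin{equation}
\int_0^1\frac{x\,\Pi((x,\infty))}{\int_0^x\int_s^1\Pi([-1,-t])\,dt\,ds}\,dx<\infty .
\label{eq:vigon}
\end{equation}

\begin{lemma}[The test]
\label{lem:test}
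Let $Y$ have unbounded variation.
\begin{enumerate}
\item[(i)] For either sign, if $\int_{0<\pm y\le1}|y|\,\Pi(dy)/K(|y|)<\infty$,
then $K^\pm(u)=o(K(u))$ as $u\downarrow0$.
\item[(ii)] $Y$ creeps upwards if and only if $\mathcal I<\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
The two monotonicity properties give $\min(y^2/u,|y|)/K(u)\le|y|/K(|y|)$, and
the left side tends to $0$ with $u$. Dominated convergence proves (i).

If $\varsigma>0$, then $y/K(y)\le y^2/\varsigma^2$ and $\mathcal I<\infty$.
Let $\varsigma=0$. The denominator in \eqref{eq:vigon} lies between
$xK^-(x)/2$ and $xK^-(x)$, and $\int_0^ydx/K^-(x)$ lies between
$y/(2K^-(y))$ and $y/K^-(y)$. By Fubini's theorem, \eqref{eq:vigon} is
therefore equivalent to $\int_{(0,1]}y\,\Pi(dy)/K^-(y)<\infty$. This implies
$\mathcal I<\infty$ because $K\ge K^-$. Conversely, $\mathcal I<\infty$ gives
$K^-\sim K$ by (i).
\end{proof}

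\section{Thresholds and the packing inequality}
\label{sec:prelim}

\subsection{The elasticity}

Where a harmonic function $U$ and its flux are positive, let
$q=q_U:=\log(j_U/(wU))$. This is the logarithm of $U'(x+)/U(x)$, the
elasticity of $U$ with respect to the price. Such Riccati variables are
standard for random operators \cite{FL}. From \eqref{eq:harm},
\begin{equation}
q(x)-q(s)=Y_x-Y_s+\int_s^xk(q(t))\,dt,
\qquad \Bigl(\log\frac Ug\Bigr)'=e^q-1,
\label{eq:ric}
\end{equation}
where $k(q)=\lambda(e^{-q}-1)-(e^q-1)$. The function $k$ is decreasing,
$k(0)=0$, and $|k'|\le B:=e(\lambda+1)$ on $[-1,1]$. A \emph{solution} means a
solution $q$ of the first equation. It determines $U$ up to a positive factor.

If $U(x)=g(x)$ and $U\ge g$ near $x$, then $U'(x-)\le g(x)\le U'(x+)$, so
\begin{equation}
q(x-)\le0\le q(x)=q(x-)+\Delta Z_x .
\label{eq:contact}
\end{equation}
Thus $\Sell$ contains no support, and smooth fit holds at every edge that is
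not a level.

We shall often compare two harmonic functions. On an interval where $V>0$ we
have $(U/V)'=(j_UV-j_VU)/(wV^2)$, and the numerator is constant. So $U/V$ is
strictly increasing, constant or strictly decreasing according to the sign of
$q_U-q_V$ at any one point. We refer to this as \emph{comparison}.

\subsection{The two thresholds}

Let $I$ be a closed interval containing $x$, and consider harmonic functions
with $U(x)=g(x)$. Define
\begin{align*}
Q^+_x(I)&=\min\{y\ge0:\ q_U(x)=y\text{ gives }U\ge g\text{ on }I\cap[x,\infty)\},\\
Q^-_x(I)&=\min\{y\ge0:\ q_U(x-)=-y\text{ gives }U\ge g\text{ on }I\cap(-\infty,x]\},
\end{align*}
with $\min\emptyset=\infty$, and write $Q^\pm_x=Q^\pm_x(\R)$. By comparison,
all larger values of $y$ also have the stated property. The two thresholds
depend on the increments of $Z$ on opposite sides of $x$, and neither depends
on $\Delta Z_x$. By Lemma~\ref{lem:major} and \eqref{eq:contact},
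\begin{equation}
x\in\Sell\iff Q^-_x+Q^+_x\le\Delta Z_x .
\label{eq:insell}
\end{equation}
When $Q^+_x=0$ this is the permeability criterion of \cite{Maeda}. For
$\ell\in(0,\infty]$ put
\[
F^\pm_\ell(y)=\PP\bigl(Q^\pm_0([-\ell,\ell])\le y\bigr),
\qquad F_\ell=F^-_\ell F^+_\ell .
\]

\begin{lemma}[small thresholds occur]
\label{lem:small}
$F^\pm_\infty(y)>0$ for every $y>0$.
\end{lemma}

\begin{proof}
Let a majorant $V$ touch $g$ at $z$. If $x<z$ is close to $z$, the solution
with $q(x)=y$ stays above $y/2$ on $[x,z)$. The corresponding $U$ with
$U(x)=g(x)$ dominates $g$ on $[x,z]$, and it dominates $V$ beyond $z$ because
$q_U(z-)>0\ge q_V(z-)$. So $\{x:Q^+_x\le y\}$ almost surely contains an
interval, and Fubini's theorem and stationarity give $F^+_\infty(y)>0$. For
$F^-_\infty$ use points just above $z$.
\end{proof}

\begin{lemma}[zero thresholds do not]
\label{lem:pos}
If $Y$ has unbounded variation, or bounded variation and $\delta<0$, then
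$Q^+_0>0$ and $Q^-_0>0$ almost surely.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

\subsection{Packing}

A \emph{box} is a compact interval $I$ of length at most $1/(8B)$ on which the
oscillation $\osc_IY$ is at most $1/8$. For $[s,x]$ in the interior of an
interval $I$, with $s=x$ allowed, define the \emph{gain}
\[
\Gamma_I[s,x]=\bigl(Y_x-Y_{s-}-B(x-s)-Q^-_s(I)-Q^+_x(I)\bigr)^+ .
\]

\begin{lemma}[Packing]
\label{lem:box}
Let $I$ be a box, and let $0<\omega\le1/8$ with $\osc_IY\le\omega$.
\begin{enumerate}
\item[(i)] A solution with a value or a left limit in $[-2\omega,2\omega]$
within $I$ exists on all of $I$, and satisfies $|q|\le4\omega$ and
$\osc_Iq\le3\omega/2$. The difference of two such solutions varies along $I$
by a factor of at most $2$.
\item[(ii)] The gains $\Gamma_I$ of pairwise disjoint intervals sum to at most
$16\omega$. Consequently $\int\Gamma_I[z,z+t]\,dz\le32\omega t$ for $t>0$,
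the integral being over the $z$ for which the gain is defined.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Solve \eqref{eq:ric} with $k$ continued as a constant on each side of
$[-4\omega,4\omega]$. The oscillation of this solution is at most
$\omega+4\omega B|I|\le3\omega/2$, so it never leaves that interval. The last
claim follows from $|(q-\tilde q)'|\le B|q-\tilde q|$.

(ii) Let $[s,x]$ have gain $\Gamma>0$, and consider the solutions with
\[
-Q^-_s(I)-\Gamma<q(s-)<-Q^-_s(I).
\]
They have $|q(s-)|\le\omega$, so (i) applies, and \eqref{eq:ric} gives
$q(x)>Q^+_x(I)$. By comparison with the functions defining the thresholds,
$U/g$ attains its minimum over $I$ only in $[s,x]$. Disjoint intervals
therefore produce disjoint families of solutions. At the left end of $I$ the
values of the family fill a subinterval of $[-4\omega,4\omega]$ of length at
least $\Gamma/2$. This proves the first bound. For the second, apply it with
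$z$ in an arithmetic progression of step $2t$, and integrate over the offset.
\end{proof}

The next lemma says that, in the mean, $Y$ needs a distance of order $u/K(u)$
to move by $u$.

\begin{lemma}[Scale]
\label{lem:scale}
Let $Y$ have unbounded variation. There are constants $A,C\ge1$ such that,
with $\theta=\theta(u):=Au/K(Au)$, for all small $u>0$:
\begin{enumerate}
\item[(a)] $\EE\min(\osc_{[0,2\theta]}Y,1)\le Cu$;
\item[(b)] $\EE\bigl[(Y_\theta-B\theta-2u)^+;\ \osc_{[0,\theta]}Y\le1/32\bigr]\ge u$;
\item[(c)] with probability at least $1/2$, $|Y|\le u$ on $[0,u/(CK(u))]$.
\end{enumerate}
The function $\theta$ is increasing, and $\theta(u)\le A^2u/K(u)=o(u)$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

\section{Smooth tangents}
\label{sec:tangents}

Let $U_x$ be the harmonic function with $U_x(x)=g(x)$ and $q(x)=0$. Its flux
at $x$ is $w(x)g(x)$, so $x\mapsto U_x$ is right-continuous. For
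$\ell\in(0,\infty]$, call $x$ an \emph{$\ell$-point} if it is not a level and
$U_x\ge g$ on $[x-\ell,x+\ell]$. Put
\[
\Tan_\ell=\{U_x:\ x\text{ is an $\ell$-point}\}.
\]
A set of harmonic functions is \emph{null} if its one-dimensional Hausdorff
measure is zero. In this section we show that creeping decides whether these
sets are null.

\subsection{Covering and counting}

\begin{lemma}[Covering]
\label{lem:cover}
Let $Y$ have unbounded variation. If $\liminf_{u\downarrow0}K(u)F_\ell(u)=0$,
then $\Tan_\ell$ is almost surely null.
\end{lemma}

\begin{proof}
By stationarity it suffices to treat the $\ell$-points in $[0,1]$. They belong
to the set
\[
\mathcal L=\{x\ge0:\ U_x\ge g\text{ on }[x-\ell,x]\}.
\]
This set is progressively measurable for the filtration
$\sigma(Z_s:s\le x)$ and closed under decreasing limits. Fix a small $u$ and
put $t=u/(CK(u))$. Define stopping times by $s_1=\min\mathcal L$ and
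\[
s_i'=(s_i+t)\wedge\inf\{x>s_i:|Y_x-Y_{s_i}|>u\},\qquad
s_{i+1}=\min\bigl(\mathcal L\cap[s_i',\infty)\bigr).
\]
Let $N$ be the number of $i$ with $s_i\le1$. The first $N$ intervals
$[s_i,s_i')$ cover $\mathcal L\cap[0,1]$. For $x\in[s_i,s_i')$,
Lemma~\ref{lem:box}(i) applies to $[s_i,x]$ with $\omega=2u$.

\emph{Looking left.} For $x\in(s_i,s_i')$, the solution with $q(x-)=-4u$ is
negative on $[s_i,x)$. Comparison with $U_{s_i}$ gives
$Q^-_x([x-\ell,x+\ell])\le4u$. By the strong Markov property and
Lemma~\ref{lem:scale}(c), each interval has conditional mean length at least
$t/2$. Integrating over $x\in[0,2]$, we obtain
\[
\tfrac12\,t\,\EE N\le2F^-_\ell(4u).
\]

\emph{Looking right.} Suppose that $[s_i,s_i')$ contains an $\ell$-point $x$.
The solution with $q(s_i)=4u$ is positive on $[s_i,x]$, so comparison with
$U_x$ gives $Q^+_{s_i}([s_i-\ell,s_i+\ell])\le4u$. Let $N'$ count the $i\le N$
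that satisfy this last inequality. By the strong Markov property,
$\EE N'=F^+_\ell(4u)\,\EE N$. Hence
\[
u\,\EE N'\le4C\,K(u)F_\ell(4u)\le16C\,K(4u)F_\ell(4u).
\]

The set $\{U_x:s_i\le x<s_i'\}$ has diameter $O(u+t)=O(u)$, with a constant
that depends only on the path of $Z$. By Fatou's lemma, $uN'$ almost surely
has lower limit $0$ along a suitable sequence $u\downarrow0$.
\end{proof}

\begin{lemma}[Counting]
\label{lem:count}
Let $Y$ have unbounded variation. For every $\ell\in(0,\infty]$,
\[
\int_{(0,1]}yF_\ell(y/3)\,\Pi(dy)<\infty
\qquad\text{and}\qquad
\limsup_{u\downarrow0}K(u)F_\ell(u)<\infty .
\]
\end{lemma}

\begin{proof}
Give an interval $[s,x]$ the \emph{weight}
$\min(\Gamma_{[s-\ell,x+\ell]}[s,x],1)$. Make a cut at $0$, and a new cut
whenever, since the last one, $Y$ has moved by more than $1/16$ or the
distance $\min(\ell,1/(8B))$ has been covered. The cuts form a renewal
process, so their number $n$ in $[0,1]$ has finite mean.

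Consider a family of disjoint closed subintervals of $[0,1]$. At most $n$ of
them contain a cut. Any finitely many that lie strictly between two
consecutive cuts lie in the interior of one box $I$ with $|I|\le\ell$. Their
weights are at most their gains $\Gamma_I$, which sum to at most $2$ by
Lemma~\ref{lem:box}(ii). So the total weight of the family is at most $3n$.

First take the one-point intervals at the resistances of strength $y\le1$.
Such a point has weight at least $y/3$ if both its thresholds are at most
$y/3$, so \eqref{eq:mecke} gives the first claim. Next take the intervals
$[2i\theta,(2i+1)\theta]$ with $\theta=\theta(u)$. By independence and
Lemma~\ref{lem:scale}(b), each has mean weight at least $uF_\ell(u)$. So
$uF_\ell(u)=O(\theta(u))$, which is the second claim.
\end{proof}

\subsection{The dichotomy}

\begin{proposition}[no creeping]
\label{prop:null}
If $Y$ does not creep upwards, then almost surely every $\Tan_\ell$ is null.
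\end{proposition}

\begin{proof}
The sets decrease in $\ell$, so we may fix $\ell<\infty$.

\emph{Unbounded variation.} Here $\mathcal I=\infty$. Since
$K(y/3)\le3K(y)$, the first claim of Lemma~\ref{lem:count} forces
$\liminf KF_\ell=0$, and Lemma~\ref{lem:cover} applies.

\emph{Bounded variation.} Here $\delta\le0$. Let $J(x)$ be the sum of the
positive jumps on $(0,x]$, so that $Y-J$ is non-increasing on $[0,\infty)$.
Let $x<x'$ be $\ell$-points in $[0,\ell]$. The ratio $U_x/U_{x'}$ is at most
$1$ at $x$ and at least $1$ at $x'$, so comparison gives $q_{U_x}(x')\ge0$. On
the other hand $k\le0$ on $[0,\infty)$, so on the positive half-line a
solution can rise only through jumps. Therefore
\[
0\le q_{U_x}(x')\le J(x')-J(x).
\]
Evaluating at $x'$, we see that the constant $j_{U_x}U_{x'}-j_{U_{x'}}U_x$ is
$O(J(x')-J(x))$. The difference $U_x-U_{x'}$ vanishes at a point of $[x,x']$,
and its flux there is this constant divided by $U_{x'}$. Hence
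$\|U_x-U_{x'}\|=O(J(x')-J(x))$, uniformly in $x$ and $x'$. So these tangents
form a Lipschitz image of a subset of the range of $J$. That range has
Lebesgue measure zero, because $J$ is a sum of jumps. Stationarity finishes
the proof.
\end{proof}

\begin{proposition}[creeping]
\label{prop:notnull}
If $Y$ creeps upwards, then with positive probability $\Tan_\infty$ is not
null.
\end{proposition}

\begin{proof}
\emph{Step 1: reduction to one box.} Let $I=[0,t]$ and
$\Omega=\{\osc_IY\le1/32\}$, with $t$ small. We shall choose $t$ and $u>0$ so
that the following has positive probability: $\Omega$ occurs, and for a set of
initial values $q(0)<-u$ of positive measure the solution has $q(t)>u$ and
$U/g$ attains its minimum over $I$ at no level.

This is enough. The event depends only on the increments in $I$. By
Lemma~\ref{lem:small} we may intersect it with the independent event
$\{Q^-_0\le u,\ Q^+_t\le u\}$. Normalise each $U$ by $\min_IU/g=1$. Comparison
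shows that $U$ is a majorant, and \eqref{eq:contact} that $U\in\Tan_\infty$.
Since $U\mapsto q_U(0)$ is locally Lipschitz, $\Tan_\infty$ is not null.

We use only solutions covered by Lemma~\ref{lem:box}(i). Almost surely $0$ and
$t$ are not levels. If the minimum is attained at a level $z$, then
$-\Delta Z_z\le q(z-)\le0$ and $Q^\pm_z(I)\le\Delta Z_z$. So the initial
values that must be discarded have measure at most
\[
R:=2\sum_{0<z<t}\Delta Z_z\,
\one\{Q^-_z(I)\le\Delta Z_z,\ Q^+_z(I)\le\Delta Z_z\}.
\]

\emph{Step 2: bounded variation.} Here $\delta>0$. Take $u=\delta t/4$ and
$q(0)\in(-2u,-u)$. By \eqref{eq:bv}, almost surely as $t\downarrow0$, we have
$R=o(t)$ and $q(t)=q(0)+\delta t+o(t)>u$ for all these solutions. So any small
enough $t$ will do.

\emph{Step 3: unbounded variation.} Here $\mathcal I<\infty$. Take
$t=\theta(u)$ and $D=(Y_t-Bt-2u)^+$. On $\Omega$, every
$q(0)\in(-u-D,-u)$ gives $q(t)>u$. By Lemma~\ref{lem:scale}(b),
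$\EE[D;\Omega]\ge u$. It remains to prove that $\EE[R;\Omega]=o(u)$.

Let $f^+(s,y)$ be the probability that $Q^+_0([0,s])\le y$ and
$\osc_{[0,s]}Y\le1/32$. Define $f^-(s,y)$ in the same way from $Q^-_0$ and
$[-s,0]$. By \eqref{eq:mecke},
\begin{equation}
\EE[R;\Omega]\le2\int_{(0,1]}yG(y)\,\Pi(dy),\qquad
G(y):=\int_0^tf^-(z,y)f^+(t-z,y)\,dz .
\label{eq:R}
\end{equation}

To bound $G(y)$ for $y\le u$, replace the jump at $z$ by a stretch of field of
length $\theta(y)$. Split $I'=[0,t+\theta(y)]$ at $z$ and $z+\theta(y)$.
Impose the events defining $f^-(z,y)$ and $f^+(t-z,y)$ on the two outer
pieces, and oscillation at most $1/32$ on the middle one. Then $I'$ is a box.
By independence and Lemma~\ref{lem:scale}(b),
\[
y\,f^-(z,y)f^+(t-z,y)\le
\EE\bigl[\Gamma_{I'}[z,z+\theta(y)];\ I'\text{ is a box}\bigr].
\]
Integrate over $z\in(0,t)$. Since $I'\subset[0,2t]$, Lemmas~\ref{lem:box}(ii)
and~\ref{lem:scale}(a) give $yG(y)\le32\,\theta(y)\,Cu$. Hence
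\[
G(y)/u\le32CA^2/K(y).
\]
This bound also holds for $y>u$, because $G(y)/u\le t/u\le A^2/K(u)$ for
every $y$. The latter inequality shows as well that $G(y)/u\to0$ for fixed $y$
as $u\downarrow0$. As $\mathcal I<\infty$, dominated convergence in
\eqref{eq:R} gives $\EE[R;\Omega]=o(u)$.
\end{proof}

\subsection{Weak resistance}

By \eqref{eq:insell}, a resistance of strength $y$ inserted at a given price
is a selling point with probability $p(y)=\PP(Q^-_0+Q^+_0\le y)$. So $p$ is
the distribution function of the critical strength, which is the counterpart
of the threshold $\beta_H^\star$ of \cite{Maeda}.

\begin{theorem}[the critical strength]
\label{thm:weak}
Let $r>r_c$ and let $Y$ have unbounded variation. If $Y$ creeps upwards, then
$K(y)p(y)$ is bounded above and away from zero as $y\downarrow0$. Otherwise it
is bounded above and has lower limit zero.
\end{theorem}

\begin{proof}
By independence, $F_\infty(y/2)\le p(y)\le F_\infty(y)$.
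Lemma~\ref{lem:count} gives the upper bound, and also the lower limit zero
when $\mathcal I=\infty$. If $Y$ creeps upwards,
Proposition~\ref{prop:notnull} and Lemma~\ref{lem:cover} give
$\liminf KF_\infty>0$, and $K(y/2)\le2K(y)$ finishes the proof.
\end{proof}

For example, $p(y)$ is of order $y$ whenever the field has a Gaussian part.

\section{The free boundary}
\label{sec:fb}

There are only countably many bands, so their majorants could all lie in a
null set, or all avoid a set of positive length. To exclude both
possibilities we move one level. We vary its position because $\Pi$ need not
have a density.

\subsection{Sliding a level}

Fix a path $Z$ and a number $y\ne0$, and let $Z^z=Z+y\one_{[z,\infty)}$. A
harmonic function for the field $Z^z$ equals $U_-$ on $(-\infty,z]$ and $U_+$
on $[z,\infty)$, where $U_\pm$ are harmonic for $Z$, with fluxes $j_\pm$, and
\begin{equation}
U_+(z)=U_-(z),\qquad j_+(z)=e^yj_-(z).
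\label{eq:match}
\end{equation}
A \emph{bridge} is a quintuple $(z,a,b,U_-,U_+)$ with $a<z<b$, satisfying
\eqref{eq:match}, such that this glued function dominates $g$ and touches it
at $a$ and $b$. The flux $j_-$ is positive at $a$ and increases up to $z$, so
$j_-(z)>0$. A bridge is \emph{short} if $z$ is not a level of $Z$ and
\begin{equation}
\lambda\int_z^b\frac{w(z)}{w(s)}\,ds<\frac{j_-(z)}{w(z)U_-(z)} .
\label{eq:short}
\end{equation}

\begin{lemma}[Sliding]
\label{lem:slide}
\begin{enumerate}
\item[(i)] If the positions $z$ of a family of bridges have Lebesgue measure
zero, then its functions $U_-$ form a null set, and so do its functions $U_+$.
\item[(ii)] If the functions $U_-$, or the functions $U_+$, of a family of
short bridges form a null set, then its positions have Lebesgue measure zero.
\end{enumerate}
\end{lemma}

\begin{proof}
The bridges form a separable metric space. So it suffices to show that near
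any bridge $U_\pm$ are Lipschitz functions of $z$, and that near a short
bridge $z$ is a Lipschitz function of each of $U_\pm$.

Take two bridges near a given one, and mark the second by a tilde. Let
$\phi_s$ be the harmonic function with value $0$ and flux $1$ at $s$. The
difference $\tilde U_--U_-$ is non-negative at $a$ and non-positive at
$\tilde a$. So it equals $c_-\phi_{a^*}$ for some $a^*$ between $a$ and
$\tilde a$. Likewise $\tilde U_+-U_+=c_+\phi_{b^*}$ with $b^*$ between $b$ and
$\tilde b$.

At $\tilde z$, write $\phi_1>0$ and $\phi_2<0$ for the values of $\phi_{a^*}$
and $\phi_{b^*}$, and $i_1,i_2\ge1$ for their fluxes. Conditions
\eqref{eq:match} for the two bridges give
\begin{align*}
c_-\phi_1-c_+\phi_2&=E_1:=\int_z^{\tilde z}\frac{j_+-j_-}{w}\,ds,\\
e^yc_-i_1-c_+i_2&=E_2:=\lambda\int_z^{\tilde z}w\,(U_+-e^yU_-)\,ds .
\end{align*}
The quantity $W=\phi_1i_2-e^yi_1\phi_2$ is positive, and it is bounded above
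and away from zero near the given bridge. Solving the system,
\[
Wc_-=i_2E_1-\phi_2E_2,\qquad Wc_+=e^yi_1E_1-\phi_1E_2 .
\]
Both $E_1$ and $E_2$ are $O(|\tilde z-z|)$, which proves (i).

Now let the given bridge be short, and let the two bridges converge to it with
$z\ne\tilde z$. Since $w$ is continuous at its position, \eqref{eq:match}
gives
\[
\frac{Wc_-}{\tilde z-z}\to(e^y-1)\Bigl(\frac{i_2j_-}{w}+\lambda wU_-\phi_2\Bigr),
\qquad
\frac{Wc_+}{\tilde z-z}\to(e^y-1)\Bigl(\frac{e^yi_1j_-}{w}+\lambda wU_-\phi_1\Bigr),
\]
where the limits are evaluated at the given bridge. The second bracket is a
sum of positive terms. The flux of $\phi_b$ decreases on $[z,b]$, so
$|\phi_2|\le i_2\int_z^bds/w$, and the first bracket is positive by
\eqref{eq:short}. This proves (ii).
\end{proof}

\subsection{Selling exactly at resistance}

\begin{theorem}[the criterion]
\label{thm:main}
Let Assumption~\ref{ass:main} hold.
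\begin{enumerate}
\item[(i)] If $Y$ does not creep upwards, then almost surely both edges of
every band are resistance levels. If in addition $\Pi$ is infinite, the
majorant of each band touches $g$ only at its two edges.
\item[(ii)] If $Y$ creeps upwards, then almost surely there are infinitely
many bands whose upper edge is not a level, and each fixed price lies in such
a band with positive probability. The same holds for lower edges.
\end{enumerate}
\end{theorem}

\begin{proof}
First note that only countably many harmonic functions dominate $g$ on some
open half-line and touch it twice there. Indeed, we may take the endpoint of
the half-line to be rational. The ratio of two distinct such functions is
strictly monotone on the half-line, so the convex hulls of their contact sets
have disjoint interiors.

\emph{Proof of (i), $\Pi$ finite.} Near a point $x\in\Sell$ that is not a
level, $Y$ is linear with slope $\delta\le0$, and $U_x$ is a majorant. If
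$\delta<0$, then \eqref{eq:ric} gives $U_x<g$ just above $x$, which is
impossible. If $\delta=0$, then $U_x=g$ near $x$, so $x$ is interior to
$\Sell$. Thus every edge is a level, and it is a resistance by
\eqref{eq:contact}.

\emph{Proof of (i), $\Pi$ infinite.} Let $\mathcal E(Z)$ be the union of the
sets $\Tan_{1/n}$, $n\ge1$, and the countable set above. By
Proposition~\ref{prop:null} it is almost surely null. Call a band $(a,b)$,
with majorant $V$, \emph{bad} if one of its edges is not a level, or if $V$
touches $g$ at a third point.

The levels are dense, so a bad band contains levels $z$ arbitrarily close to
$b$. Removing such a level from the field turns $V$ into a bridge for the
remaining field $Z^\circ$, with $y=\Delta Z_z$. As $z\uparrow b$, the left
side of \eqref{eq:short} tends to $0$ and the right side tends to
$V'(b-)/V(b)>0$. So the bridge is short for some level $z$. Because the band
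is bad, $U_-$ or $U_+$ belongs to $\mathcal E(Z^\circ)$.

By \eqref{eq:mecke}, the mean number of levels that give such a bridge is
\[
\int\Pi(dy)\,\EE\,\mathrm{Leb}\{z:\ z\text{ is the position of a short bridge
with }U_-\text{ or }U_+\text{ in }\mathcal E(Z)\}.
\]
This vanishes by Lemma~\ref{lem:slide}(ii). Hence there is no bad band, and
\eqref{eq:contact} finishes the proof of (i).

\emph{Proof of (ii), upper edges.} Fix $y<0$. Let $U=U_b\in\Tan_\infty$ touch
$g$ only at $b$; this excludes only countably many $U$. We show that a support
$y$ can be inserted so as to create a band ending at $b$.

By \eqref{eq:ends}, $U\to\infty$ at $-\infty$, so $j_U$ vanishes at some
$z_0<b$. For $z\in[z_0,b]$, let $U^z$ be the harmonic function with value
$U(z)$ and flux $e^{-y}j_U(z)$ at $z$. It depends continuously on $z$. The set
\[
O=\{z\in[z_0,b]:\ U^z(x)<g(x)\text{ for some }x<z\}
\]
is relatively open. It contains $b$, because $q_{U^b}(b-)=-y>0$. It does not
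contain $z_0$, because $U^{z_0}=U$.

Let $z=\inf O$. Then $z<b$ and $U^z\ge g$ on $(-\infty,z]$. By
\eqref{eq:ends} the $\varphi$-coefficient of $U^z$ is positive, so
$U^{z'}>g$ on a common left half-line for all $z'$ near $z$. As
$z'\downarrow z$ in $O$, the points $x<z'$ at which $U^{z'}<g$ therefore stay
bounded. So $U^z$ touches $g$ in $(-\infty,z]$. Let $a$ be the largest such
contact point; $a<z$ because $U(z)>g(z)$. Then $(z,a,b,U^z,U)$ is a bridge,
and $(a,b)$ is a band of $Z^z$ whose upper edge is not a level.

By Proposition~\ref{prop:notnull}, with positive probability the functions $U$
treated in this way form a set that is not null. On that event,
Lemma~\ref{lem:slide}(i) shows, for every $y<0$, that a set of $z$ of positive
Lebesgue measure lie in a band of $Z^z$ whose upper edge is not a level. Since
$\Pi((-\infty,0))>0$, formula \eqref{eq:mecke} shows that $Z$ itself has such
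a band with positive probability. Stationarity and ergodicity give the claims.

\emph{Proof of (ii), lower edges.} Let $U=U_a\in\Tan_\infty$ touch $g$ only at
$a$. For $z\ge a$, give $U^z$ the value $U(z)$ and the flux $e^yj_U(z)$ at
$z$. The function $U^z-e^yU$ has positive value and zero flux at $z$, so it is
positive everywhere. Hence $\{U^z<g\}$ lies in the bounded set $\{e^yU<g\}$.
The set of $z\ge a$ for which $U^z<g$ somewhere above $z$ is thus bounded and
relatively open, and it contains $a$. Its supremum gives a bridge
$(z,a,b,U,U^z)$, and we conclude as before.
\end{proof}

\subsection{Three geometries}

Call the case of bounded variation with $\delta=0$ \emph{borderline}.
Theorem~\ref{thm:main} covers it, but the next theorem does not.

\begin{theorem}[the selling set]
\label{thm:geom}
Let Assumption~\ref{ass:main} hold and exclude the borderline case.
\begin{enumerate}
\item[(i)] If $Y$ has bounded variation and $\delta>0$, then
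$\PP(x\in\Sell)>0$ for every $x$.
\item[(ii)] In all other cases, almost surely $\Sell$ has Lebesgue measure
zero, every level in $\Sell$ is an isolated point of $\Sell$, and smooth fit
fails at every edge that is a level.
\item[(iii)] From a fixed initial price, the first entry into $\Sell$ almost
surely takes place at a resistance level if and only if $Y$ does not creep
upwards. The probability here is taken over both the field and the price.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By \eqref{eq:bv}, the solution with $q(0)=0$ satisfies $q(x)\sim\delta x$
as $x\to0$ from either side. So for small $t$, with positive probability,
$U_0\ge g$ on $[-t,t]$ and $\pm q(\pm t)\ge\delta t/2$. Intersect this with
the independent event $\{Q^-_{-t}\le\delta t/2,\ Q^+_t\le\delta t/2\}$, using
Lemma~\ref{lem:small}. Then $U_0$ is a majorant, and $0\in\Sell$.

(ii) Lemma~\ref{lem:pos} and \eqref{eq:insell} give $\PP(x\in\Sell)=0$, so
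$\Sell$ has measure zero. By \eqref{eq:mecke}, almost surely $Q^\pm_z>0$ at
every level $z$. A majorant $V$ that touches $g$ at a level therefore has
\begin{equation}
q_V(z-)\le-Q^-_z<0<Q^+_z\le q_V(z),
\label{eq:corner}
\end{equation}
so smooth fit fails there. Suppose that points $x_n\in\Sell\setminus\{z\}$
tend to $z$ from one side. Then $\Delta Z_{x_n}\to0$. By \eqref{eq:contact},
majorants touching at $x_n$ converge to a majorant touching at $z$ with
$q(z)=0$ or $q(z-)=0$. This contradicts \eqref{eq:corner}.

(iii) Without creeping, the initial price almost surely lies in a band, and
Theorem~\ref{thm:main}(i) applies. With creeping, use
Theorem~\ref{thm:main}(ii) and the fact that a regular diffusion leaves a
bounded interval through either end with positive probability.
\end{proof}

Outside the borderline case there are thus three geometries.

\begin{center}
\begin{tabular}{@{}lll@{}}
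\hline
Field & Measure of $\Sell$ & Edges\\
\hline
bounded variation, $\delta>0$ & positive & some with smooth fit\\
unbounded variation, $\mathcal I<\infty$ & zero & some with smooth fit\\
$\delta<0$, or $\mathcal I=\infty$ & zero & all at resistance, isolated in $\Sell$\\
\hline
\end{tabular}
\end{center}

\begin{remark}[examples]
\label{rem:examples}
Let $\varsigma=0$.
\begin{enumerate}
\item[(a)] Let the variation be unbounded, and let $\Pi(dy)\ge c\,\Pi(-dy)$ on
$(0,1]$ for some $c>0$. Then $K^+\ge cK^-$, so $\mathcal I=\infty$ by
Lemma~\ref{lem:test}(i). Any fixed proportion of resistances captures every
sale.
\item[(b)] Let $\Pi$ have density $c_\pm|y|^{-1-\alpha_\pm}$ for small
$\pm y>0$, with $c_\pm>0$ and $\alpha:=\max\alpha_\pm\in[1,2)$. Then $K(u)$ is
of order $u^{1-\alpha}$, or $\log(1/u)$ if $\alpha=1$. Every edge is a
resistance if and only if $\alpha_+\ge\alpha_-$.
\item[(c)] Let $\alpha\in(1,2)$, and let the density near $0$ be
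$|y|^{-1-\alpha}$ for supports and $y^{-1-\alpha}(\log1/y)^{-m}$ for
resistances, with $m\ge0$. Every edge is a resistance if and only if $m\le1$.
\item[(d)] If $Z$ is the absolutely convergent sum of its jumps, then
$\delta=2(r-\mu)/\sigma^2$. For $r>r_c$, every edge is a resistance if and
only if $r\le\mu$.
\end{enumerate}
\end{remark}

\section{Identification}
\label{sec:ident}

In \cite{Maeda}, an edge pinned at resistance hides the strength of that
level, while the other edge still responds to the parameters. In a dense field
without creeping, neither edge responds to small changes.

\begin{theorem}[Identification]
\label{thm:ident}
Let Assumption~\ref{ass:main} hold, and keep $\mu$ and $\sigma$ fixed. Almost
surely:
\begin{enumerate}
\item[(i)] A band with an edge that is not a level is not a band of the same
field for any other discount rate $\tilde r>r_c$.
\item[(ii)] Suppose that $Y$ does not creep upwards, that $\Pi$ is infinite,
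and that the case is not borderline. Then each band $(a,b)$ admits an
$\varepsilon>0$ such that $(a,b)$ is also a band for every rate $\tilde r$ and
every c\`adl\`ag field $\tilde Z$ with $|\tilde r-r|<\varepsilon$ and
$\sup_\R|\tilde Z-Z|<\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $V$ be the majorant of the band. Let $\tilde V$ be the harmonic function
for the new data that equals $g$ at $a$ and $b$. It is positive on $[a,b]$.

(i) Suppose that $b$ is not a level; the case of $a$ is symmetric. If $(a,b)$
is a band for $\tilde r$, then $\tilde V$ is a majorant, by the concavity of
the value function in the coordinate $\psi/\varphi$ \cite{DK}. So
\eqref{eq:contact} gives $j_{\tilde V}(b)=j_V(b)$. With $\phi_a$ as in the
proof of Lemma~\ref{lem:slide}, integrating \eqref{eq:harm} by parts gives
\[
\bigl(j_{\tilde V}(b)-j_V(b)\bigr)\phi_a(b)
=(\tilde\lambda-\lambda)\int_a^bw\tilde V\phi_a\,ds .
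\]
The integral is positive, so $\tilde r=r$.

(ii) By Theorem~\ref{thm:main}(i), $V>g$ off $\{a,b\}$, and
\eqref{eq:corner} holds at $a$ and $b$. As $\varepsilon\downarrow0$, the
functions $\tilde V$, $j_{\tilde V}$ and $\tilde w$ converge to $V$, $j_V$ and
$w$ uniformly on compact sets. In particular $q_{\tilde V}$ has the same signs
as $q_V$ on fixed neighbourhoods of $a$ and $b$. So on any given compact set,
$\tilde V>g$ off $\{a,b\}$ once $\varepsilon$ is small. It remains to control
the two tails.

On the left, choose $x_0<a$ with $j_V(x_0)<0$. For small $\varepsilon$ we have
$j_{\tilde V}(x_0)<0$ and $\tilde V(x_0)>g(x_0)$. Then $\tilde V$ is
decreasing on $(-\infty,x_0]$, so it exceeds $g$ there.

On the right, fix $r_0\in(r_c,r)$ and put $\lambda_0=2r_0/\sigma^2$. For small
$\varepsilon$ we have $j_{\tilde V}(b)>0$ and
$\tilde\lambda e^{-2\varepsilon}\ge\lambda_0$. So for $x\ge b$,
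\[
\tilde V(x)\ge g(b)+\lambda_0\int_b^x\!\!\int_b^s\frac{w(t)}{w(s)}\,
\tilde V(t)\,dt\,ds .
\]
Iterating gives $\tilde V\ge V_0$ on $[b,\infty)$, where $V_0$ is harmonic for
$(Z,r_0)$ with value $g(b)$ and zero flux at $b$. Both coefficients of $V_0$
in the fundamental pair for $r_0$ are positive, so $V_0/g\to\infty$ by
\eqref{eq:ends}. Thus $\tilde V$ is a majorant that touches $g$ exactly at $a$
and $b$.
\end{proof}

A c\`adl\`ag path is a uniform limit of step functions with isolated jumps.
Under the hypotheses of (ii), each band of the dense field is therefore
exactly a band of an ordinary multi-skew model with isolated levels.

\section{Conclusion}
\label{sec:disc}

In a L\'evy field with supports, and above the critical discount rate, every
band ends at resistance levels precisely when $Y$ does not creep upwards
(Theorem~\ref{thm:main}). For dense levels outside the borderline case, the
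same condition decides whether any single band determines the holder's
discount rate (Theorem~\ref{thm:ident}).

\paragraph{Why creeping appears.}
A majorant touches the pay-off where its log-elasticity passes from
non-positive to non-negative values, and by \eqref{eq:ric} the log-elasticity
is driven by $Y$. Smooth fit means that this passage is made without a jump.
The contact point depends on the field on both sides, so it is not a first
passage time of $Y$. The packing inequality shows that the same integral test
governs it.

\paragraph{Extensions.}
We have not computed the probability of a sale at resistance when $Y$ creeps
and resistances are present. Our statements also hold almost surely for each
fixed $r$. We do not know whether a field with $\mathcal I=\infty$ has
exceptional discount rates at which some edge is not a level.

\appendix

\section{Two proofs}
\label{app:proofs}

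Write $Y_x=M_x+mx+(\text{jumps of size greater than }1)$ for $x\ge0$, where
$M$ is a square-integrable martingale and $m$ a constant. Split the jumps of
$M$ at size $u\le1$. Doob's inequality for the small jumps and the Gaussian
part, together with the total variation of the rest, gives
\begin{equation}
\EE\sup_{[0,t]}|M|\le2\sqrt{tuK(u)}+2tK(u).
\label{eq:doob}
\end{equation}
For $t=u/K(u)$ there is a matching lower bound. It is a case of the $L^1$
estimates of Marcus and Rosi\'nski \cite{MR}, and we include the short proof.
Let $\Psi$ be the real part of the characteristic exponent of $M$. For
$0\le s\le1/u$ we have $t\Psi(s)\le1$, so
\[
\EE|M_t|=\frac2\pi\int_0^\infty\frac{1-\EE\cos(sM_t)}{s^2}\,ds
\ge\frac2\pi\int_0^{1/u}\frac{1-e^{-t\Psi(s)}}{s^2}\,ds
\ge\frac t\pi\int_0^{1/u}\frac{\Psi(s)}{s^2}\,ds .
\]
The integral $\int_0^{1/u}(1-\cos sy)s^{-2}\,ds$ is at least a constant times
$\min(y^2/u,|y|)$. So the right side is at least a constant times $tK(u)=u$.
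Since $M_t$ is centred, there is an absolute $c_0\in(0,1)$ with
\begin{equation}
\EE M_t^+=\EE M_t^-\ge c_0u\qquad\text{for }t=u/K(u).
\label{eq:lower}
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:scale}]
Take $A=4/c_0$. The properties of $\theta$ follow from those of $K$. On an
interval of length $O(u/K(u))$ the drift is $o(u)$, and so is the probability
of a jump of size greater than $1$. Hence \eqref{eq:doob} gives (a), and with
Markov's inequality it gives (c), provided $C$ is large.

For (b), \eqref{eq:lower} gives $\EE M_\theta^+\ge4u$. The event
$E=\{\osc_{[0,\theta]}Y>1/32\}$ has probability $O(\theta)$ by Doob's
inequality, and $\EE M_\theta^2=O(\theta)$. So
$\EE[|M_\theta|;E]=O(\theta)$ by the Cauchy--Schwarz inequality. Off $E$ we
have $Y_\theta=M_\theta+m\theta$. The expectation in (b) is therefore at least
$4u-2u-O(\theta)$, which exceeds $u$ for small $u$.
\end{proof}

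\begin{proof}[Proof of Lemma~\ref{lem:pos}]
Put $\bar Y_t=t^{-1}\int_0^tY_x\,dx$ and $Y^*_t=\sup_{[0,t]}|Y|$. We claim
that, almost surely,
\begin{equation}
\liminf_{t\downarrow0}\bar Y_t/Y^*_t<0 .
\label{eq:claim}
\end{equation}
This implies the lemma. By Lemma~\ref{lem:box}(i), the solution with $q(0)=0$
satisfies $q=Y+O(tY^*_t)$ on $[0,t]$. So \eqref{eq:ric} gives
\[
t^{-1}\log\bigl(U_0(t)/g(t)\bigr)=\bar Y_t+o(Y^*_t),
\]
which is negative for some $t$. Hence $Q^+_0>0$. The same argument for the
reversed process $(-Y_{(-x)-})_{x\ge0}$, which has the law of $Y$, gives
$Q^-_0>0$.

For bounded variation and $\delta<0$, the ratio in \eqref{eq:claim} tends to
$-1/2$ by \eqref{eq:bv}. Let the variation be unbounded. By Blumenthal's
zero--one law it suffices to find $\varepsilon>0$ such that, for every
$\eta>0$, with probability at least $\varepsilon$ some $t\in(0,\eta)$ has
$\bar Y_t\le-\varepsilon Y^*_t$.

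\emph{Case 1: $\int_{[-1,0)}|y|\,\Pi(dy)/K(|y|)=\infty$.} For $y<0$ write
$u=|y|/4$, and consider the pairs $(z,y)$ with $0<2z\le u/(CK(u))$. They have
infinite $dz\,\Pi(dy)$-measure, even when $|y|$ is restricted to be
arbitrarily small. Choose a subset of measure $1$ on which $2z<\eta$ and
Lemma~\ref{lem:scale}(c) applies. Count the jumps $(z,y)$ in this subset for
which $Y$, with that jump removed, stays in $[-u,u]$ on $[0,2z]$. By
\eqref{eq:mecke} the count has mean at least $1/2$. It is dominated by a
Poisson variable of mean $1$, so its second moment is at most $2$. It is
therefore positive with probability at least $1/8$. For such a jump and
$t=2z$, we have $\bar Y_t\le u-|y|/2=-u$ and $Y^*_t\le5u$.

\emph{Case 2: the integral is finite.} Then $K^-=o(K)$ by
Lemma~\ref{lem:test}(i). Let $t=u/K(u)$ and
$\bar M=t^{-1}\int_0^tM_x\,dx$. The increments of $M$ are exchangeable, so
$\EE[\bar M\mid M_t]=M_t/2$. Jensen's inequality and \eqref{eq:lower} give
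$\EE\bar M^-\ge c_0u/2$.

Split $\bar M$ into three parts. The Gaussian part and the compensated jumps
of size at most $u$ contribute a variable of $L^2$ norm at most $u$. The
compensated jumps above $u$ contribute at least $-u$. The compensated jumps
below $-u$ contribute a variable of $L^1$ norm at most $2tK^-(u)=o(u)$. Let
$\rho=\PP(\bar M<-c_0u/4)$. By the Cauchy--Schwarz inequality,
\[
c_0u/2\le c_0u/4+2u\sqrt\rho+o(u),
\]
so $\rho$ stays away from zero as $u\downarrow0$. By \eqref{eq:doob},
$\PP(\sup_{[0,t]}|M|>Lu)\le4/L$ for every $L$. Finally, with probability
tending to one, $|Y-M|\le|m|t=o(u)$ on $[0,t]$. Taking $L$ large gives the
required $\varepsilon$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AK} L.~Alili and A.~E. Kyprianou. Some remarks on first passage of
L\'evy processes, the American put and pasting principles.
\emph{Ann. Appl. Probab.} 15 (2005), 2062--2080.

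\bibitem{AS} L.~H.~R. Alvarez~E. and P.~Salminen. Timing in the presence of
directional predictability: optimal stopping of skew Brownian motion.
\emph{Math. Methods Oper. Res.} 86 (2017), 377--400.

\bibitem{Bertoin96} J.~Bertoin. \emph{L\'evy Processes}. Cambridge University
Press, 1996.

\bibitem{Bertoin98} J.~Bertoin. The inviscid Burgers equation with Brownian
initial velocity. \emph{Comm. Math. Phys.} 193 (1998), 397--406.

\bibitem{Brox} T.~Brox. A one-dimensional diffusion process in a Wiener
medium. \emph{Ann. Probab.} 14 (1986), 1206--1218.

\bibitem{Carmona} P.~Carmona. The mean velocity of a Brownian motion in a
random L\'evy potential. \emph{Ann. Probab.} 25 (1997), 1774--1788.

\bibitem{CI} S.~Christensen and A.~Irle. A harmonic function technique for the
optimal stopping of diffusions. \emph{Stochastics} 83 (2011), 347--363.

\bibitem{DK} S.~Dayanik and I.~Karatzas. On the optimal stopping problem for
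one-dimensional diffusions. \emph{Stochastic Process. Appl.} 107 (2003),
173--212.

\bibitem{FL} H.~L. Frisch and S.~P. Lloyd. Electron levels in a
one-dimensional random lattice. \emph{Phys. Rev.} 120 (1960), 1175--1189.

\bibitem{Kyp} A.~E. Kyprianou. \emph{Fluctuations of L\'evy Processes with
Applications}, 2nd edition. Springer, 2014.

\bibitem{LR} R.~Lachi\`eze-Rey. Concave majorant of stochastic processes and
Burgers turbulence. arXiv:0909.1088.

\bibitem{LP} G.~Last and M.~Penrose. \emph{Lectures on the Poisson Process}.
Cambridge University Press, 2017.

\bibitem{Maeda} J.~Maeda. Optimal liquidation with support and resistance
levels under multi-skew Brownian motion. arXiv:2609.35063, September 2026.
Revised in December 2026 as \emph{Optimal entry and exit with support and
resistance levels under multi-skew Brownian motion}.

\bibitem{MaedaBuy} J.~Maeda. Buying at support: the entry problem under
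multi-skew Brownian motion. arXiv:2610.04990.

\bibitem{MR} M.~B. Marcus and J.~Rosi\'nski. $L^1$-norm of infinitely
divisible random vectors and certain stochastic integrals.
\emph{Electron. Commun. Probab.} 6 (2001), 15--29.

\bibitem{Millar} P.~W. Millar. Exit properties of stochastic processes with
stationary independent increments. \emph{Trans. Amer. Math. Soc.} 178 (1973),
459--479.

\bibitem{Peskir} G.~Peskir. Principle of smooth fit and diffusions with
angles. \emph{Stochastics} 79 (2007), 293--302.

\bibitem{Simon} T.~Simon. On the Hausdorff dimension of regular points of
inviscid Burgers equation with stable initial data. \emph{J. Stat. Phys.} 131
(2008), 733--747.

\bibitem{Sinai} Ya.~G. Sinai. Statistics of shocks in solutions of inviscid
Burgers equation. \emph{Comm. Math. Phys.} 148 (1992), 601--621.

\bibitem{Vigon} V.~Vigon. Votre L\'evy rampe-t-il? \emph{J. London Math. Soc.}
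(2) 65 (2002), 243--256.

\bibitem{Zervos} M.~Zervos, N.~Rodosthenous, P.~C. Lon and T.~Bernhardt.
Discretionary stopping of stochastic differential equations with generalised
drift. arXiv:1903.03834.

\end{thebibliography}

\end{document}
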